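# Symmetrizing the SimCLR Loss Squares the Sample Complexity of Pre-Training a Two-Layer Convolutional Neural Network

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhang and Cao proved that SimCLR pre-training allows a two-layer convolutional neural network (CNN) with $\mathrm{ReLU}^q$ activation to learn a signal-noise data model from very few labels. Their pre-training stage omits the activation. We ask how many unlabeled pairs are needed when it is kept, and we give upper and lower bounds that match up to logarithmic factors. The answer depends on a detail of the loss. If only the original images serve as anchors and negatives, the threshold is $\tilde\Theta(\mathrm{SNR}^{-q})$ pairs, where $\mathrm{SNR}$ is the signal-to-noise ratio. If both views serve in both roles, it is $\tilde\Theta(\mathrm{SNR}^{-2q})$. Above the threshold, one label per class suffices for fine-tuning. Below it, every filter memorizes a single positive pair, and pre-training leaves the label complexity unimproved. Between the two thresholds, the one-sided loss succeeds and the symmetric loss fails on the same data and from the same initialization.

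## 1 Introduction

SimCLR (Chen et al., 2020) trains an encoder to give similar embeddings to two views of one image and dissimilar embeddings to views of different images. Its purpose is to replace labels by unlabeled data. It is therefore natural to ask how much unlabeled data it needs.

The signal-noise model of Cao et al. (2022) is a good setting for this question, because its supervised baseline is known. A two-layer CNN with activation $\mathrm{ReLU}^q$, $q>2$, reaches small test loss when the number of labels is above $\mathrm{SNR}^{-q}$, and memorizes noise when it is below. Zhang and Cao (2024) showed that after SimCLR pre-training on $\tilde\Omega(\mathrm{SNR}^{-2})$ pairs, $\tilde\Omega(1)$ labels are enough. However, they pre-train a *linear* CNN and insert the activation afterwards. Linearity is what turns their pre-training into a matrix power method. This leaves the following question.

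> *How many unlabeled pairs does SimCLR need when it pre-trains the nonlinear network that will be fine-tuned?*

The question turns out to have two answers. In the loss of Zhang and Cao, an augmented view appears only as the positive of its original. We call this loss *one-sided*. Chen et al. use every view as an anchor and as a negative, and we call that arrangement *two-sided*. The two views are exchangeable in the model, so one might expect the choice to affect only constants. In fact it changes the exponent.

| Training | Network | Samples | Source |
|---|---|---|---|
| Supervised | $\mathrm{ReLU}^q$ | $\tilde\Theta(\mathrm{SNR}^{-q})$ labels | Cao et al. (2022) |
| One-sided SimCLR | linear | $\tilde O(\mathrm{SNR}^{-2})$ pairs | Zhang and Cao (2024) |
| One-sided SimCLR | $\mathrm{ReLU}^q$ | $\tilde\Theta(\mathrm{SNR}^{-q})$ pairs | this paper |
| Two-sided SimCLR | $\mathrm{ReLU}^q$ | $\tilde\Theta(\mathrm{SNR}^{-2q})$ pairs | this paper |

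We make three contributions.

- We locate the threshold between signal learning and noise memorization for both losses. With the one-sided loss, an unlabeled pair is worth as much as a labeled example. With the two-sided loss, the number of pairs needed is the square of the supervised label complexity.
- Our lower bounds hold at every iteration of a horizon far longer than the learning time, including after the softmax has saturated. They also describe the failed network: each filter locks onto one positive pair, which suppresses all other pairs and the signal. No affine probe classifies well, and fine-tuning needs as many labels as training from scratch, up to logarithmic factors.
- We identify the cause of the gap. Under the one-sided loss, the network starts to memorize *which views are the augmented ones*. This produces a force on the signal of order $n_0$, the number of pairs. Under the two-sided loss that force cancels, and only fluctuations of order $\sqrt{n_0}$ remain.

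**Notation.** We write $[n]=\{1,\dots,n\}$, $z_+=\max\{z,0\}$ and $a\vee b=\max\{a,b\}$. The exponent $q>2$ is fixed, and constants in $O(\cdot)$ depend only on $q$. For width $m$ and dimension $d$, put $\Lambda=m\log d$. The notation $\tilde O(\cdot)$ also hides a power of $\Lambda$ whose exponent depends only on $q$. This factor is polylogarithmic when the width is. Finally, $o(1)$ denotes a quantity that tends to zero as the constant $C$ of Condition 4.1 grows.

## 2 Related Work

**Theory of contrastive learning.** The closest work is Zhang and Cao (2024), from which we take the data model, the augmentation and the inner-product similarity. Linear encoders are also studied by Simon et al. (2023) and Bansal et al. (2024). Wen and Li (2021) and Liao et al. (2026) follow the training of nonlinear encoders, focusing on augmentation and on data imbalance respectively. Tian (2022) shows that a ReLU unit trained contrastively can select a single pattern. Huang et al. (2024) study a ReLU encoder on signal-noise data, with a stop-gradient and with negatives from the opposite class. They compare single-modal and multi-modal training at $n_0\,\mathrm{SNR}^2=\Theta(1)$.

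Symmetrized losses are reported to help in practice (Hu et al., 2021), while Wang et al. (2022) find benefits from unequal variances in the two encoder branches. We know of no earlier result in which symmetrization changes the exponent of a sample complexity.

**Feature learning in neural networks.** The view of $\mathrm{ReLU}^q$ training as a tensor power method comes from Allen-Zhu and Li (2020) and Cao et al. (2022), and our fine-tuning arguments follow the latter. We also use an auxiliary trajectory that is independent of some random signs, in the spirit of Chen et al. (2019). Two further tools are balancing identities of the kind in Du et al. (2018) and the classical comparison principle for cooperative differential equations.

## 3 Problem Setting

### 3.1 Data model

**Definition 3.1** (Cao et al., 2022). Fix $\mu\in\mathbb R^d$. To draw $(x,y)\sim\mathcal D$, take a uniform label $y\in\{\pm1\}$ and an independent noise vector $\xi\sim N(0,\sigma_p^2(I-\mu\mu^\top/\|\mu\|_2^2))$. The input $x=(x^{(1)},x^{(2)})$ consists of the patches $y\mu$ and $\xi$, in either order.

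The signal-to-noise ratio is $\mathrm{SNR}=\|\mu\|_2/(\sigma_p\sqrt d)$. We choose units in which $\sigma_p^2d=1$, so that $\|\mu\|_2=\mathrm{SNR}$.

### 3.2 SimCLR pre-training with the activation

Let $x_1,\dots,x_{n_0}$ be independent inputs whose labels are hidden. As in Zhang and Cao (2024), the augmented view $x_{n_0+i}$ is drawn once, with the label of $x_i$ and fresh noise. For a view $k\in[2n_0]$, we write $y_k$ for its label, $\xi_k$ for its noise patch and $k'$ for the other view in its pair.

Let $\sigma(z)=z_+^q$. The encoder $F=(F_1,\dots,F_{2m})$ and the similarity scores are
$$F_r(x)=\sigma(\langle w_r,x^{(1)}\rangle)+\sigma(\langle w_r,x^{(2)}\rangle),\qquad \mathrm{sim}_{kl}=\langle F(x_k),F(x_l)\rangle .$$
Given a set $\mathcal A$ of anchors, the loss is
$$L(W)=-\frac1{|\mathcal A|}\sum_{k\in\mathcal A}\log\frac{\exp(\mathrm{sim}_{kk'})}{\exp(\mathrm{sim}_{kk'})+\sum_{l\in\mathcal A\setminus\{k,k'\}}\exp(\mathrm{sim}_{kl})}.$$
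The **one-sided** loss has $\mathcal A=[n_0]$, and the **two-sided** loss has $\mathcal A=[2n_0]$. We set the temperature to one. By homogeneity, another temperature only rescales the weights and the learning rate.

We run gradient descent with learning rate $\eta$ from independent filters $w_r^{(0)}\sim N(0,\varepsilon^2I)$.

### 3.3 Supervised fine-tuning

The classifier has two heads with $m'$ filters each:
$$f(W,x)=\frac1{m'}\sum_{j=\pm1}\sum_{r=1}^{m'}j\,\big[\sigma(\langle w_{j,r},x^{(1)}\rangle)+\sigma(\langle w_{j,r},x^{(2)}\rangle)\big].$$
Given $n$ fresh labeled examples, we run gradient descent with learning rate $\eta$ on $L_S=\frac1n\sum_i\ell(y_if(W,x_i))$, where $\ell(z)=\log(1+e^{-z})$. The test loss is $L_{\mathcal D}=\mathbb E\,\ell(yf(W,x))$.

We consider two initializations. The **split** initialization of Zhang and Cao divides the $2m$ pre-trained filters at random between the heads, so $m'=m$. In the **mirrored** initialization, each head starts from all the vectors $\pm w_r$, so $m'=4m$.

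Our negative result covers both. Our positive result uses mirroring, because nonlinear pre-training is only guaranteed to teach one filter, and that filter detects one class.

## 4 Main Results

**Condition 4.1.** For a sufficiently large constant $C$ depending only on $q$:

1. $m\ge C\log d$, $\;n_0\ge\Lambda^C$ and $\mathrm{SNR}\le\Lambda^{-C}$.
2. The initialization is small: $\varepsilon\le(\mathrm{SNR}/n_0)^C$.
3. The dimension is large and the learning rate is small: $d\ge\varepsilon^{-C}$ and $\eta\le1/d$.

The first item selects the low-SNR regime, in which labels are expensive. The other two are polynomial requirements that we have not optimized. Like Cao et al. (2022), and unlike Zhang and Cao (2024), we bound the initialization from below in terms of $d$.

Define
$$n_\star=\begin{cases}\mathrm{SNR}^{-q}&\text{for the one-sided loss,}\\ \mathrm{SNR}^{-2q}&\text{for the two-sided loss,}\end{cases}\qquad T_0=\frac{n_0}{\eta\,\varepsilon^{2q-2}} .$$
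Let $T_{\rm stop}$ be the first iteration at which $\max_{k,r}F_r(x_k)\ge(2m)^{-q}$. This stopping rule uses no labels.

**Theorem 4.2 (signal learning).** *Assume Condition 4.1 and $n_0\ge\Lambda^Cn_\star$. With probability at least $1-n_0^{-0.1}$, we have $T_{\rm stop}\le T_0$, and the following hold at iteration $T_{\rm stop}$.*

1. *We have $\frac1{3m}\le\max_r|\langle w_r,\mu\rangle|\le\frac1m$, while $\max_{k,r}\langle w_r,\xi_k\rangle\le4\varepsilon\sqrt{\log n_0}$.*
2. *Thresholding one coordinate of $F(x)$ gives test error at most $\varepsilon$.*
3. *Suppose that the labeled sample has size $2\le n\le n_0$ and contains both classes. With probability at least $1-d^{-1/8}$ over its noise, mirrored fine-tuning reaches $L_S,L_{\mathcal D}\le\varepsilon^{(q-2)/4}$ after $\lceil4mn\,\eta^{-1}\varepsilon^{-(q-2)/2}\rceil$ iterations.*

**Theorem 4.3 (noise memorization).** *Assume Condition 4.1 and $n_0\le\Lambda^{-C}n_\star$. With probability at least $1-n_0^{-0.1}$, there are distinct positive pairs $\mathcal W_1,\dots,\mathcal W_{2m}$ such that the following hold at every iteration $t\le d^{1/4}T_0$.*

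1. *The signal stays at its initial scale: $\max_r|\langle w_r,\mu\rangle|\le4\varepsilon\,\mathrm{SNR}\sqrt{\log n_0}$.*
2. *If $t\ge T_0$, each filter has memorized one pair: $\langle w_r,\xi_k\rangle\ge\frac{n_0}4\big(\langle w_r,\xi_l\rangle\vee\varepsilon\big)$ for all $k\in\mathcal W_r$ and $l\notin\mathcal W_r$.*
3. *Every affine classifier applied to $F(x)$ has test error at least $1/5$.*
4. *Suppose that $n\le\Lambda^{-C}\mathrm{SNR}^{-q}$, and fine-tune from iteration $t$ with either initialization. With probability at least $1-d^{-1/8}$ over the labeled sample, $L_{\mathcal D}\ge0.69$ throughout the first $d^{1/4}mn/\eta$ iterations.*

For comparison, Theorems 4.3 and 4.4 of Cao et al. (2022) place the supervised transition at $n=\tilde\Theta(\mathrm{SNR}^{-q})$. Thus pre-training below $n_\star$ gives no polynomial saving in labels, while above $n_\star$ two labels suffice. Since $q>2$, the sample size $\mathrm{SNR}^{-2}$ that suffices for a linear encoder lies below both thresholds.

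The two theorems together separate the losses.

**Corollary 4.4.** *Assume Condition 4.1 and $\Lambda^C\mathrm{SNR}^{-q}\le n_0\le\Lambda^{-C}\mathrm{SNR}^{-2q}$. Train with both losses on the same pairs from the same initialization. With probability at least $1-2n_0^{-0.1}$, the one-sided run satisfies the conclusions of Theorem 4.2 and the two-sided run satisfies those of Theorem 4.3.*

**Remark 4.5.** Here is an informal explanation. Fix a filter. Let $M$ and $\tilde M$ be its mean outputs on the original and the augmented views, and let $\widehat{\mathrm{Cov}}$ be the empirical covariance of its outputs on the two views. To first order in the similarities, and ignoring diagonal terms, the filter maximizes
$$\widehat{\mathrm{Cov}}+M(\tilde M-M)\quad\text{(one-sided)},\qquad\qquad \widehat{\mathrm{Cov}}-\tfrac14(\tilde M-M)^2\quad\text{(two-sided)}.$$
These objectives agree in the population, where $\tilde M=M$. On a finite sample, the one-sided filter fits noise to make $\tilde M>M$. It is then rewarded for increasing $M$, and the signal patch raises the output on half of all images at once. The symmetric objective offers no such reward.

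## 5 Proof Sketch

From now on we write $N=n_0$, $s=\mathrm{SNR}$ and $K=\log N$. Put $\chi=1$ for the one-sided loss and $\chi=0$ for the two-sided loss. The three lemmas of this section hold simultaneously with probability $1-\tilde O(N^{-0.2})$. They and the theorems are proved in the appendices.

**Reduction to a particle system.** Interpolate the iterates linearly and use the time $\theta=t/T_0\in[0,d^{1/4}]$. Set
$$a_{kr}=\langle w_r,\xi_k\rangle/\varepsilon,\qquad\gamma_r=|\langle w_r,\mu\rangle|/\varepsilon,\qquad c_r=\operatorname{sign}\langle w_r,\mu\rangle,\qquad h_r=\gamma_r^q,$$
with $\operatorname{sign}0=1$. The rescaled outputs are
$$u_{kr}=\varepsilon^{-q}F_r(x_k)=h_r\mathbf 1\{y_k=c_r\}+\sigma(a_{kr}).$$

Call $k$ and $l$ *contrasted* if $k,l\in\mathcal A$ and $l\notin\{k,k'\}$. In that case let $P_{kl}$ be the softmax weight that anchor $k$ gives to $l$. Otherwise let $P_{kl}=0$. With $\nu=N/|\mathcal A|$, define
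$$D_k=\nu\sum_l(P_{kl}+P_{k'l}),\qquad Q_{kl}=\nu(P_{kl}+P_{lk}),$$
$$\alpha_{kr}=D_ku_{k'r}-\sum_lQ_{kl}u_{lr},\qquad\Sigma_r=\sum_{k:\,y_k=c_r}\alpha_{kr}.$$
Note that $D_k=D_{k'}\in(0,1)$, and hence $\alpha_{kr}\le u_{k'r}$ always.

The symbol $\omega$ denotes any term of size at most $\varepsilon^{-O(1)}d^{-1/3}$. Its integral over the whole horizon is at most $d^{-1/13}$, which is below any fixed power of $\varepsilon$ once $C$ is large. Derivatives are understood almost everywhere.

**Lemma 5.1.** *As long as all $a_{kr},\gamma_r\le\varepsilon^{-2}$,*
$$\dot a_{kr}=\alpha_{kr}\,\sigma'(a_{kr})+\omega,\qquad\dot\gamma_r=s^2\,\Sigma_r\,\sigma'(\gamma_r)+\omega,\qquad\|w_r-w_r^{(0)}\|_2\le\varepsilon d^{1/3}.$$

Let $p(z)=z^{2-q}/(q(q-2))$ for $z>0$, so that $p'=-1/\sigma'$. By Lemma 5.1, $p(a_{kr})$ decreases at rate $\alpha_{kr}$, and $p(\gamma_r)$ decreases at rate $s^2\Sigma_r$. Since $\gamma_r(0)\approx s$, the signal is learned when $\int\Sigma_r$ reaches about $s^{-q}$.

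**The force on the signal.** Let $G$ be the Gram matrix of $\xi_1,\dots,\xi_{2N}$, and put $(\zeta_{kr})_k=G^{-1/2}(a_{kr}(0))_k$. Conditionally on the data, the $\zeta_{kr}$ are independent standard Gaussians. In particular they are independent of the labels.

Fix a filter and drop the index $r$. Call the pair $\{k,k'\}$ *fast* if
$$\min\{\zeta_k,\zeta_{k'}\}\ge1\quad\text{and}\quad\zeta_k^2+\zeta_{k'}^2\ge1.8K,$$
and *slow* otherwise. Let $\mathcal F$ and $\mathcal S$ be the corresponding sets of views.

Put $\lambda_k=2\nu\mathbf 1\{k\in\mathcal A\}$, so that $\lambda_k+\lambda_{k'}=2$ for both losses. For a vector $z$, let $\phi[z]$ be the mean of $\sigma(z_l)$ over $l\in\mathcal S\cap\mathcal A$. The *reference process* omits the signal and the fast pairs and treats the softmax as uniform:
$$\dot b_k=\sigma'(b_k)\big(\sigma(b_{k'})-\lambda_k\phi[b]\big),\qquad b_k(0)=\zeta_k,\qquad k\in\mathcal S .$$
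It does not depend on the labels. We write $\phi(\theta)=\phi[b(\theta)]$ and run the process until
$$\theta_1=\frac{(0.92K)^{1-q}}{2q(q-1)}.$$

**Lemma 5.2.** *Let $\kappa=\mathbb E\sigma(Z)\cdot\mathbb E\sigma'(Z)^2>0$, where $Z\sim N(0,1)$. For every filter, every $c=\pm1$ and every $\theta\le\theta_1$, we have $\phi(\theta)=O(1)$ and*
$$\hat\Sigma^c(\theta):=\sum_{k\in\mathcal S:\,y_k=c}\big(\sigma(b_{k'})-\lambda_k\phi\big)=\chi\kappa N\theta+\tilde O\big(\sqrt N+\chi N\theta^2\big).$$

The two thresholds come from this lemma. The one-sided loss needs $N\gtrsim s^{-q}$. For the two-sided loss, the force consists of a fluctuation $\sqrt N$ and the signal's own contribution $Nh\approx Ns^q$. Both reach $s^{-q}$ at $N\approx s^{-2q}$.

**The race between fast pairs.** For the lower bound we must also control the time after $\theta_1$. Let $H=\sigma\circ p^{-1}$, a decreasing function on $(0,\infty)$, and set $\phi=0$ after $\theta_1$. For a fast pair $i$, consider
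$$\dot v_j=-H(v_{j'})+\lambda_j\phi(\theta),\qquad j\in i.\tag{1}$$
Let $v^z$ be the solution with $v_j^z(0)=p(\zeta_j)+z$. Let $\Theta_i(z)$ be the first time at which one of its coordinates reaches zero. This time is finite, and it corresponds to a blow-up of the noise response.

**Lemma 5.3.** *Let $\delta=N^{-0.4}$. For every filter, the intervals $[\Theta_i(-2\delta),\Theta_i(2\delta)]$ of the fast pairs are pairwise disjoint, and the earliest one ends before $\theta_1$.*

The pair with the earliest interval is the *winner* $\mathcal W_r$. Below the threshold, it becomes polynomially larger than all other pairs. It then acts as a hard negative for every other anchor, and the net force on every other pair becomes negative. A Lyapunov function shows that this state persists.

## 6 Conclusion

We determined how many pairs SimCLR needs to pre-train a two-layer $\mathrm{ReLU}^q$ CNN on signal-noise data. Two losses with the same leading population objective have thresholds $\mathrm{SNR}^{-q}$ and $\mathrm{SNR}^{-2q}$. The better one owes its advantage to a form of overfitting.

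Our results concern a fixed set of pairs, inner-product similarity and small initialization. Cosine similarity and resampled augmentations change the dynamics, and their thresholds remain open.

## Appendix A. Proofs for SimCLR pre-training

### A.1 Initialization and proof of Lemma 5.1

**Lemma A.1.** *With probability $1-\tilde O(N^{-0.8})$, the following hold.*

(a) *Every entry of $G-I$ is $O(\sqrt{\log d/d})$. The same holds with $G$ replaced by the Gram matrix of the vectors $w_r^{(0)}/(\varepsilon\sqrt d)$, or of their projections onto $\mu^\perp$. Each class contains $(\frac12+o(1))N$ pairs.*

(b) *For all $k$ and $r$, $|\zeta_{kr}|\le3\sqrt K$ and $|a_{kr}(0)-\zeta_{kr}|\le d^{-1/3}$. Also $2s\le\max_r\gamma_r(0)\le3s\sqrt K$.*

(c) *Each filter has at most $2N^{0.1}$ fast pairs, and one of them satisfies $\min\{\zeta_k,\zeta_{k'}\}\ge\sqrt{0.95K}$. No pair is fast for two filters.*

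*Proof.* Part (a) follows from the Bernstein and Hoeffding inequalities.

Part (b) follows from Gaussian tail bounds, the bound $\|G^{1/2}-I\|_2=O(N\sqrt{\log d/d})$, and $m\ge C\log d$.

For (c), a pair is fast with probability at most $e^{-0.9K}=N^{-0.9}$. A Chernoff bound gives the count. Some pair is fast for two filters with probability at most $4m^2N^{-0.8}$. Finally, each pair has both entries above $\sqrt{0.95K}$ with probability $\Omega(N^{-0.95}/K)$, independently of the other pairs. ∎

We work on this event from now on.

*Proof of Lemma 5.1.* The term of anchor $k$ has derivative $-\sum_lP_{kl}$ in $\mathrm{sim}_{kk'}$ and derivative $P_{kl}$ in $\mathrm{sim}_{kl}$. Hence $\partial L/\partial u_{kr}=-\varepsilon^{2q}\alpha_{kr}/N$. Put $g_r=c_r\gamma_r$. Since $\xi_k\perp\mu$, the interpolated path satisfies
$$\dot a_{kr}=\sum_lG_{kl}\,\alpha_{lr}\,\sigma'(a_{lr}),\qquad\dot g_r=s^2\sum_ky_k\,\alpha_{kr}\,\sigma'(y_kg_r),$$
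with the right sides evaluated at the preceding iterate.

In the stated region, these right sides are bounded and Lipschitz with constants $\varepsilon^{-O(1)}$. One step lasts $1/T_0\le1/d$. Evaluating them at the current point therefore costs $\varepsilon^{-O(1)}/d$. Replacing $G$ by $I$ costs $\varepsilon^{-O(1)}\sqrt{\log d/d}$. This gives the two equations. The last claim follows from $\|\dot w_r\|_2\le\varepsilon^{-O(1)}$ and $\theta\le d^{1/4}$. ∎

### A.2 Proof of Lemma 5.2

We first show that slow pairs stay bounded until $\theta_1$.

**Lemma A.2.** *There is a constant $C_1\ge4$, depending only on $q$, with the following property. Let $\{k,k'\}$ be slow. Suppose that on an initial segment of $[0,\theta_1]$, for both $j\in\{k,k'\}$,*
$$z_j(0)\le\zeta_j+1,\qquad\dot z_j\le\sigma'(z_j)\big(\sigma(z_{j'})+1\big)+1 .$$
*Then $z_k,z_{k'}\le C_1\sqrt K$ on that segment.*

*Proof.* Suppose first that one entry is below one, say $\zeta_k<1$. While $z_k\le3$ and $z_{k'}\le4\sqrt K$, both derivatives are at most $O(K^{q/2})$. Since $q>2$, we have $K^{q/2}\theta_1=o(1)$, so both bounds persist.

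Otherwise $\zeta_k^2+\zeta_{k'}^2<1.8K$. Then $\rho=\frac12\big((z_k)_+^2+(z_{k'})_+^2\big)$ starts below $0.91K$. Whenever $\rho\ge0.91K$, it satisfies $\dot\rho\le(2q+o(1))\rho^q$. Therefore
$$(\rho\vee0.91K)^{1-q}\ge(0.91K)^{1-q}-(1+o(1))(0.92K)^{1-q}=\Omega(K^{1-q}).\qquad∎$$

*Proof of Lemma 5.2.* Each $b_k$ keeps its sign, and the negative ones are constant. By Lemma A.2, the process exists on $[0,\theta_1]$ and is bounded by $C_1\sqrt K$. A positive $b_k$ satisfies $\dot b_k\le O(K^{q-1})b_k$, so $b_k=O(\zeta_k)$.

Below we use sums over slow pairs of finitely many fixed functions of $(\zeta_k,\zeta_{k'})$, all of polynomial growth. With probability $1-O(1/N)$, each such sum equals $N$ times its Gaussian expectation up to $\tilde O(\sqrt N)$. To see this, clip the $\zeta_k$ at $\pm3\sqrt K$, apply Hoeffding's inequality to all $N$ pairs, and then remove the fast ones. In particular $\phi(\theta)=O(\phi(0))=O(1)$.

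Partners share their label, and $\lambda_k+\lambda_{k'}=2$. Hence
$$\hat\Sigma^c=\frac12\Delta+\frac c2\sum_{k\in\mathcal S}y_k\big(\sigma(b_k)-\phi\big),\qquad\Delta=\sum_{k\in\mathcal S}\big(\sigma(b_k)-\phi\big).$$
Given $\zeta$, the second term is a Rademacher sum over pairs with coefficients $\tilde O(1)$, and it is $\tilde O(N)$-Lipschitz in $\theta$. Apply Hoeffding's inequality on a grid of mesh $1/N$. With probability $1-O(1/N)$, this term is $\tilde O(\sqrt N)$ for all filters and all $\theta\le\theta_1$.

For the two-sided loss, $\phi$ is the mean over all of $\mathcal S$, so $\Delta=0$.

For the one-sided loss, $\Delta=\sum_{k\in\mathcal S\cap\mathcal A}\big(\sigma(b_{k'})-\sigma(b_k)\big)$, and
$$\dot\Delta=\sum_{k\in\mathcal S\cap\mathcal A}\Big[\sigma'(b_{k'})^2\sigma(b_k)-\sigma'(b_k)^2\sigma(b_{k'})+2\phi\,\sigma'(b_k)^2\Big].$$
At time zero the first two terms have equal expectations. Thus $\Delta(0)=\tilde O(\sqrt N)$ and $\dot\Delta(0)=2\kappa N+\tilde O(\sqrt N)$. Since $\dot\Delta$ is $\tilde O(N)$-Lipschitz, $\Delta(\theta)=2\kappa N\theta+\tilde O(\sqrt N+N\theta^2)$. ∎

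The next lemma transfers this estimate to the true trajectory.

**Lemma A.3.** *Let $\mathcal B\subset\mathcal S$ be a union of at most $2m$ pairs. Suppose that on $[0,\theta]\subset[0,\theta_1]$ the equations of Lemma 5.1 hold, that $a_k\le C_1\sqrt K$ for $k\in\mathcal S$, and that for some function $e$,*
$$\big|\alpha_k-\sigma(a_{k'})+\lambda_k\phi[a]\big|\le e\qquad\text{for all }k\in\mathcal S\setminus\mathcal B .$$
*Then at time $\theta$,*
$$\max_{k\in\mathcal S\setminus\mathcal B}|a_k-b_k|+|\phi[a]-\phi|=\tilde O\Big(\int_0^\theta e+\frac1N\Big).$$

*Proof.* The views in $\mathcal B$ contribute $\tilde O(1/N)$ to $\phi[a]$ and to $\phi[b]$. On the region $z\le C_1\sqrt K$, the reference vector field is $O(K^{q-1})$-Lipschitz in the maximum norm. Since $K^{q-1}\theta_1=O(1)$, Grönwall's inequality gives the claim. ∎

### A.3 Proof of Lemma 5.3

**Lemma A.4.** *Let $v$ solve (1), and let $\tilde v$ solve (1) with added terms $e_j$ such that $\int|e_j|\le\delta'$. Let $z>\delta'$. If $\tilde v(0)\ge v(0)+z$ in both coordinates, then $\tilde v\ge v+z-\delta'$ as long as both solutions are positive. The same holds with $v$ and $\tilde v$ exchanged.*

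*Proof.* While $\tilde v\ge v$, the derivative of $\tilde v_j-v_j$ is $H(v_{j'})-H(\tilde v_{j'})+e_j\ge-|e_j|$. The difference therefore stays at least $z-\delta'>0$. The other case is identical. ∎

In particular, shifting the initial point by a positive multiple of $(1,1)$ strictly increases the lifetime of (1).

*Proof of Lemma 5.3.* Fix a filter. Condition on which pairs are fast and on the values $\zeta_k$ for $k\in\mathcal S$. This determines $\phi$, and the fast pairs remain independent.

A pair is fast with probability at least $N^{-0.9}/8$, as one sees by restricting its polar angle to $[\pi/8,3\pi/8]$. The Gaussian density on the fast region is at most $N^{-0.9}$. Hence a fast pair has conditional density $O(1)$. On the event $\zeta_k,\zeta_{k'}\le3\sqrt K$, the point $(p(\zeta_k),p(\zeta_{k'}))$ then has density $\tilde O(1)$ on the square $(0,p(1)]^2$.

Fix a time, and consider the set of initial points whose interval contains it. By strict monotonicity, two such points cannot differ by $z(1,1)$ with $z>4\delta$. The set therefore has area $O(\delta)$ and probability $\tilde O(\delta)$.

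If two intervals meet, one contains the left endpoint of the other. By independence, a given two meet with probability $\tilde O(\delta)$. A union bound over all filters and all choices of two fast pairs gives failure probability $\tilde O(N^{0.2}\delta)=\tilde O(N^{-0.2})$.

Finally, take the pair $i$ in Lemma A.1(c), and let $z=\min_jp^{-1}(v_j^{2\delta})$. Then $z(0)^2\ge0.94K$. Since $\phi=O(1)$,
$$\dot z\ge\sigma'(z)\big(\sigma(z)-2\phi\big)\ge(q-o(1))z^{2q-1}.$$
Hence $\Theta_i(2\delta)\le(1+o(1))(0.94K)^{1-q}/(2q(q-1))<\theta_1$. The earliest interval ends no later. ∎

### A.4 Proof of Theorem 4.2, part 1

Let $\theta_0=\Lambda^{-c_0}\le\theta_1$. The constant $c_0$ depends only on $q$ and is large enough that $\theta_0$ absorbs the $\tilde O(1)$ factors below. These factors do not depend on $c_0$, and $C$ is chosen after $c_0$.

Put $I_r(\theta)=\int_0^\theta h_r$. Let $\bar\theta$ be the first time at which one of the following occurs:
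$$\text{(i) }\max_rI_r=\theta_0,\qquad\text{(ii) }\theta=\theta_0,\qquad\text{(iii) }\max_r\gamma_r=\frac1{m\varepsilon}.$$
We work on $[0,\bar\theta]$ and rule out (i) and (ii).

**Step 1: a lower bound on the force.** While all $a_{kr}\le4\sqrt K$, we have $\dot a_{kr}\le\tilde O(1+h_r)$. This integrates to $\tilde O(\theta_0)\le1$. Hence $a_{kr}\le4\sqrt K$ throughout, and Lemma 5.1 applies.

Let $\beta=\max_{k\ne l}\mathrm{sim}_{kl}$. Since $\varepsilon^qh_r\le m^{-q}$, we have $\beta=o(1)$ and $\beta\le\tilde O(\varepsilon^q)(1+\sum_rh_r)$. Thus $\int_0^{\bar\theta}\beta\le N^{-2}$.

For contrasted views, $P_{kl}=(1+O(\beta+1/N))/|\mathcal A|$. Fix a filter. Using the class balance and the bound on the number of fast pairs, we get for every view $k$
$$\alpha_k=\Big(\mathbf 1\{y_k=c\}-\frac{\lambda_k}2+o(1)\Big)h+\sigma(a_{k'})-\lambda_k\phi[a]+\tilde O(\beta+N^{-0.9}).$$
By Lemma A.3 with $\mathcal B=\emptyset$, the slow views are within $\tilde O(I+N^{-0.9})$ of the reference process. Now sum over the views of class $c$. Each of the $(\frac12+o(1))N$ pairs contributes $(1+o(1))h$ through the first term. Lemma 5.2 then gives
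$$\Sigma\ge\tfrac13Nh+\tfrac12\chi\kappa N\theta-\tilde O\big(\sqrt N+NI+N\beta\big).\tag{2}$$

Let $\Phi(\theta)=\int_0^\theta\Sigma\,\mathbf 1\{\gamma>s\}$. By Lemma 5.1,
$$p(\gamma(\theta)\vee s)=p(\gamma(0)\vee s)-s^2\Phi(\theta)+\int_0^\theta\omega,\qquad\text{and hence}\qquad\Phi(\theta)\le O(s^{-q}).\tag{3}$$
Integrating (2), and using that $I$ is nondecreasing, we obtain
$$\Phi(\theta)\ge\int_0^\theta\Big(\tfrac13Nh+\tfrac12\chi\kappa N\theta'\Big)\mathbf 1\{\gamma>s\}\,d\theta'-\tfrac1{12}NI(\theta)-\tilde O(\sqrt N)\,\theta-1.\tag{4}$$

**Step 2: event (i) does not occur.** We have $\int_0^\theta h\mathbf 1\{\gamma>s\}\ge I(\theta)-s^q$. So (3) and (4) give, for every filter,
$$I(\bar\theta)\le O\Big(s^q+\frac1{Ns^q}\Big)+\tilde O(N^{-1/2})<\theta_0 .$$
The last step uses $Ns^q\ge\Lambda^C$, which holds for both losses.

**Step 3: event (ii) does not occur.** Take a filter with $\gamma(0)\ge2s$. As long as $\gamma>s$, we have $I(\theta)\ge s^q\theta$, and (4) gives
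$$\Phi(\theta)\ge\tfrac14Ns^q\theta+\tfrac14\chi\kappa N\theta^2-\tilde O(\sqrt N)\,\theta-1 .$$
For the one-sided loss, this is at least $\frac18\kappa N\theta^2-\tilde O(1)$. For the two-sided loss, $\sqrt Ns^q\ge\Lambda^{C/2}$, so it is at least $\frac18Ns^q\theta-1$.

In both cases $\Phi\ge-\tilde O(1)$. Since $s\le\Lambda^{-C}$, (3) gives $p(\gamma)\le p(2s)+\tilde O(s^2)<p(s)$. So $\gamma>s$ persists. If $\bar\theta=\theta_0$, then in both cases $\Phi(\theta_0)\ge\Omega(\Lambda^C\theta_0^2s^{-q})$, which contradicts (3).

**Step 4: the stopping rule.** Thus (iii) occurs before time $\theta_0<1$. One iteration changes each $\gamma_r$ by at most $\varepsilon^{-O(1)}/d$. The last iterate before $\bar\theta$ therefore has $\max_r|\langle w_r,\mu\rangle|\ge1/(2m)$, and $T_{\rm stop}\le\bar\theta T_0$. At $T_{\rm stop}$ the noise adds at most $(4\varepsilon\sqrt K)^q$ to any output. Hence $\max_r|\langle w_r,\mu\rangle|$ lies in $[\frac1{3m},\frac1m]$. ∎

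### A.5 Proof of Theorem 4.3, parts 1 and 2

Let $\mathcal W_r$ be the winner of filter $r$. The winners are distinct by Lemma A.1(c). Put
$$R=N^{1+1/(q-2)},\qquad A=NR .$$
Let $\bar\theta\le d^{1/4}$ be maximal such that on $[0,\bar\theta]$, for all $r$,
$$\gamma_r\le5s\sqrt K,\qquad a_{kr}\le2R\ \ (k\notin\mathcal W_r),\qquad a_{kr}\le2\Lambda/\varepsilon\ \ (k\in\mathcal W_r).\tag{5}$$
We will strictly improve all three bounds, which implies $\bar\theta=d^{1/4}$.

For both losses the hypothesis gives $s^q\le N^{-1/2}$. Hence $h_r=\tilde O(N^{-1/2})$ under (5).

If $k\ne l$ and $\{k,l\}$ is not a winner, then $\mathrm{sim}_{kl}\le\tilde O(\varepsilon^qR^q)\le1/N$. Consequently, for all $k$, and for contrasted $k$ and $l$ respectively,
$$D_k=\frac{(1+O(1/N))\,|\mathcal A|}{|\mathcal A|+\exp(\mathrm{sim}_{kk'})},\qquad Q_{kl}=(1+O(1/N))\frac{\nu(D_k+D_l)}{|\mathcal A|}.\tag{6}$$
In particular, contrasted views satisfy
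$$\frac{D_k+D_l}{5N}\le Q_{kl}\le\frac{2(D_k+D_l)}N .\tag{7}$$

Fix a filter and drop its index. Let $\mathcal B\subset\mathcal S$ be the union of the other filters' winners. Let $\theta_2$ be the first time at which a view in $\mathcal W$ has $a_k=A$. Define
$$V=\sum_{l\notin\mathcal W}(a_l)_+^2+\frac{\gamma^2}{s^2}.$$

**Stage 1: the race.** Consider $[0,\theta']$, where $\theta'=\min\{\theta_1,\theta_2,\bar\theta\}$. Since $\alpha_k\le\sigma(a_{k'})+h$, Lemma A.2 bounds all slow views by $C_1\sqrt K$, including those in $\mathcal B$.

In this stage the pair $\mathcal W$ also has similarity at most $1/N$. So $D_k=1+O(1/N)$ for all $k\notin\mathcal B$. With $U=\sum_{l\in\mathcal F}\sigma(a_l)$, (6) gives
$$\alpha_k=\sigma(a_{k'})-\lambda_k\phi[a]+O(U/N)+\tilde O(N^{-1/2}),\qquad k\notin\mathcal B.\tag{8}$$

As long as all fast views have $a_k\ge1/2$, each of them satisfies $\int\alpha_k\le p(a_k(0))+\int\omega=O(1)$. Summing (8) over $\mathcal F$ then yields
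$$\int U=\tilde O(N^{0.1}).\tag{9}$$
By (8) and (9), each $p(a_k)$ with $k\in\mathcal F$ increases by at most $O(K^{q/2}\theta_1)+\tilde O(N^{-1/2})=o(1)$. So $a_k\ge1/2$ persists, and (9) holds on all of $[0,\theta']$. Lemma A.3 now gives
$$\max_{k\in\mathcal S\setminus\mathcal B}|a_k-b_k|+|\phi[a]-\phi|=\tilde O(N^{-1/2}).\tag{10}$$

*The force on the signal.* Use $\alpha_k\le u_{k'}$ on $\mathcal F\cup\mathcal B$, and use (8) and (10) for the other views. This gives $\Sigma\le\hat\Sigma^c+O(U)+\tilde O(\sqrt N)$. By Lemma 5.2 and (9),
$$\int_0^{\theta'}\Sigma_+=\tilde O(\sqrt N+\chi N).\tag{11}$$

*The losing pairs.* By (8)–(10), for every fast pair the vector $(p(a_j))_j$ solves (1) with added terms of absolute integral at most $\delta/2$. Its initial error is also at most $\delta/2$. Lemma A.4 gives
$$v_j^{-2\delta}+\delta\le p(a_j)\le v_j^{2\delta}-\delta,$$
where each inequality holds during the lifetime of the solution that appears in it.

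Since $p(a_j)>0$, the right inequality forces $\theta'<\Theta_{\mathcal W}(2\delta)$. By Lemma 5.3, it follows that $\theta'<\theta_1$, so $\theta'=\min\{\theta_2,\bar\theta\}$. It also follows that $\theta'<\Theta_i(-2\delta)$ for every other fast pair $i$. For those pairs the left inequality gives $a_j\le p^{-1}(\delta)=O(N^{0.4/(q-2)})$. Therefore
$$V\le\tilde O(N)+O\big(N^{0.1+0.8/(q-2)}\big)\le R^2/2\qquad\text{on }[0,\theta'].\tag{12}$$

*Balance of the winner.* For $k\in\mathcal W$,
$$\frac d{d\theta}\big(a_k^2-2a_{k'}^2\big)=2q\big[\sigma(a_k)\alpha_k-2\sigma(a_{k'})\alpha_{k'}\big]+\omega.\tag{13}$$
We have $\alpha_k\le1.1\,\sigma(a_{k'})$, because $a_{k'}\ge1/2$ and $h=o(1)$. Whenever $a_k\ge A/2$, we also have $\alpha_{k'}\ge0.9\,\sigma(a_k)-O(R^q)\ge0.8\,\sigma(a_k)$. At such times the bracket is negative, so $a_k^2-2a_{k'}^2\le A^2/4+1$ throughout. If $\theta_2\le\bar\theta$, both winning views therefore lie in $[A/2,A]$ at time $\theta_2$.

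**Stage 2: the winner suppresses the rest.** Suppose that $\theta_2\le\bar\theta$. We work on $[\theta_2,\bar\theta]$ for as long as both winning views are at least $A/4$. Define
$$S=\frac1{5N}\sum_{k\in\mathcal W\cap\mathcal A}u_k,\qquad Z=\sum_{l\in\mathcal A\setminus\mathcal W}D_lu_l .$$
Since $S=\Omega(N^{q-1}R^q)$, we have $S\ge4u_l$ for all $l\notin\mathcal W$. For such $l$, (7) gives $\alpha_l\le D_l\big(u_{l'}-S\,\mathbf 1\{l\in\mathcal A\}\big)$. Every pair contains an anchor, so
$$\alpha_l+\alpha_{l'}\le0\quad(l\notin\mathcal W),\qquad\sum_{l\notin\mathcal W}u_l\alpha_l\le-\tfrac12SZ.\tag{14}$$
For $k\in\mathcal W$, put $e_k=2Z\,\mathbf 1\{k\in\mathcal A\}/N$. Then (7) and the definition of $S$ give
$$\alpha_k\ge D_k\big(u_{k'}-O(R^q)\big)-e_k\ge0.9D_ku_{k'}-e_k,\qquad\sigma(a_k)e_k\le10SZ.\tag{15}$$

Let
$$J=\int_{\theta_2}^\theta SZ,\qquad E=\int_{\theta_2}^\theta\sum_{k\in\mathcal W}(\alpha_k)_+ .$$
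For $k\in\mathcal W$ we have $\int_{\theta_2}^\theta\alpha_k\le p(A/2)+\int\omega$. By (15), $(\alpha_k)_+\le\alpha_k+e_k$ and $e_k=O(A^{-q}SZ)$. Hence
$$E=O\big(A^{2-q}+JA^{-q}\big).\tag{16}$$
By Lemma 5.1, (14) and $2qh\le1$,
$$\dot V=2q\sum_{l\notin\mathcal W}u_l\alpha_l+2qh\sum_{k\in\mathcal W:\,y_k=c}\alpha_k+\omega\le-qSZ+\sum_{k\in\mathcal W}(\alpha_k)_++\omega .$$
Together with (12), this gives $V+qJ\le R^2/2+E+1$. Substituting (16) shows that $V+J\le R^2$, and then that $E\le1$. In view of (14), we have proved
$$a_l\le R\quad(l\notin\mathcal W),\qquad J\le R^2,\qquad\int_{\theta_2}^\theta\Sigma_+\le1.\tag{17}$$

*The winner stays large.* By (15), $\frac d{d\theta}a_k^2\ge-20qSZ+\omega$ for $k\in\mathcal W$. Thus $a_k^2\ge A^2/4-O(R^2)>A^2/16$. Stage 2 therefore lasts until $\bar\theta$.

*The winner stays bounded.* By (15) and $\alpha_k\le D_ku_{k'}$, the right side of (13) is at most $40qSZ+\omega$. Hence $a_k^2\le2a_{k'}^2+2A^2\le36a_{k'}^2$. Whenever $a_k\ge\Lambda/\varepsilon$, it follows that $\mathrm{sim}_{kk'}\ge(\Lambda^2/6)^q\ge\log d$. Then $D_k=O(N/d)$ by (6), and $\dot a_k\le\omega$. So $a_k\le\Lambda/\varepsilon+1$.

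**Closing the argument.** By (11), (17) and Lemma 5.1, on $[0,\bar\theta]$ we have
$$p\big(\gamma\vee3s\sqrt K\big)\ge p\big(3s\sqrt K\big)-s^2\,\tilde O(\sqrt N+\chi N)=(1-o(1))\,p\big(3s\sqrt K\big).$$
The last step uses $s^q(\sqrt N+\chi N)\le2\Lambda^{-C/2}$, which follows from $N\le\Lambda^{-C}n_\star$ for both losses. Hence $\gamma\le4s\sqrt K$.

All bounds in (5) have been strictly improved, so $\bar\theta=d^{1/4}$. This proves part 1. Moreover $\theta_2<\theta_1<1$. After time $\theta_2$, the winning views are at least $NR/4$ and all other views are at most $R$. This proves part 2. ∎

## Appendix B. Proofs for probing and supervised fine-tuning

In both theorems, Lemma 5.1 gives $\|w_r-w_r^{(0)}\|_2\le\varepsilon d^{1/3}$. For a fresh noise patch $\xi$, the vector $(\langle w_r,\xi\rangle/\varepsilon)_r$ is centered Gaussian. By Lemma A.1(a), its covariance is entrywise within $O(d^{-1/6})$ of the identity. Pinsker's inequality gives
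$$\mathrm{TV}\Big(\big(\langle w_r,\xi\rangle/\varepsilon\big)_r,\;N(0,I_{2m})\Big)\le d^{-1/7}.\tag{18}$$

### B.1 Probing

*Proof of Theorem 4.2, part 2.* Take a filter with $|\langle w_r,\mu\rangle|\ge1/(3m)$. On class $c_r$ we always have $F_r(x)\ge(3m)^{-q}$. On the other class, this inequality requires $\langle w_r,\xi\rangle\ge1/(3m)$. That event has probability at most $\exp(-1/(72m^2\varepsilon^2))\le\varepsilon$. ∎

*Proof of Theorem 4.3, part 3.* A constant classifier has error $1/2$. Otherwise, normalize the weight vector $v$ of the probe so that $\|v\|_\infty=1$. The score $\varepsilon^{-q}\langle v,F(x)\rangle$ is the sum of
$$B=\sum_rv_r\,\sigma(\langle w_r,\xi\rangle/\varepsilon)$$
and a shift that depends only on the class. By part 1, the two shifts differ by at most $\iota=2m(4s\sqrt K)^q$. The accuracy is therefore at most $\frac12+\frac12\mathbb P(B\in\mathcal I)$ for some interval $\mathcal I$ of length $\iota$.

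Apply (18), and condition on all coordinates except one with $|v_r|=1$. For $Z\sim N(0,1)$, the variable $\sigma(Z)$ falls in a given interval of length $\iota$ with probability at most $\frac12+\iota^{1/q}$. So the accuracy is at most $\frac34+o(1)$. ∎

### B.2 Fine-tuning

In this subsection $i\in[n]$ indexes the labeled examples. In both theorems $n\le1/\varepsilon$. Use the time $\vartheta=\eta t/(nm')\le d^{1/4}$, and put
$$X_{jri}=\langle w_{j,r},\xi_i\rangle,\qquad Y_{jr}=\langle w_{j,r},\mu\rangle,\qquad\pi_i=\big|\ell'(y_if(W,x_i))\big|\in(0,1).$$
By (18) and $m\ge C\log d$, the following hold with probability at least $1-d^{-1/8}$:

- The Gram matrix of the labeled noise patches is entrywise within $O(\sqrt{\log d/d})$ of $I$.
- All $|X_{jri}(0)|\le\varepsilon\log d$.
- For each $i$, some filter $r$ has $X_{y_i,r,i}(0)\ge\varepsilon$.

The argument of Lemma 5.1 shows that, while all $X_{jri},|Y_{jr}|\le2\Lambda$,
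$$\dot X_{jri}=jy_i\,\pi_i\,\sigma'(X_{jri})+\omega,\qquad\dot Y_{jr}=js^2\sum_i\pi_i\,\sigma'(y_iY_{jr})+\omega.\tag{19}$$
Thus $jy_iX_{jri}$ and $jY_{jr}$ are nondecreasing, up to a total error $d^{-1/13}$. In the same region each filter moves by at most $\varepsilon d^{1/3}$, so its norm stays below $2\varepsilon\sqrt d$. A fresh noise patch therefore contributes $O(\varepsilon^q)$ to $\mathbb E|f|$.

*Proof of Theorem 4.2, part 3.* Consider times $\vartheta\le2\varepsilon^{-(q-2)/2}$. While $X_{jri}\le2\varepsilon\log d$, it grows by at most $\varepsilon\cdot\tilde O(\varepsilon^{(q-2)/2})$ in total. So this bound persists.

For $c=\pm1$, define the signal margin
$$f_c=\frac c{m'}\sum_{j,r}j\,\sigma(cY_{jr}).$$
Then $y_if(W,x_i)=f_{y_i}+\tilde O(\varepsilon^q)$. Mirroring gives $f_c(0)=0$.

Filters in head $-c$ keep $cY_{-c,r}\le2/m$. So whenever $cY_{cr}\ge\Lambda$, we have $f_c\ge\Lambda^q/(4m)-1$. Then $\pi_i\le1/d$ on class $c$, and $\dot Y_{cr}=\omega$. The trajectory therefore stays in the region where (19) holds.

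Head $c$ contains a filter with $cY_{cr}\ge1/(4m)$ at all times, and the sample contains class $c$. Hence
$$\dot f_c=\frac{s^2}{m'}\sum_{j,r}\sigma'(cY_{jr})^2\sum_{i:\,y_i=c}\pi_i+\omega\ \ge\ s^2m^{-2q}\min\{1,e^{-f_c}\}+\omega .$$
While $e^{f_c}\le\varepsilon^{-q}$, the error is at most half of the main term. Thus $e^{f_c}\ge\min\{\varepsilon^{-q},\frac12s^2m^{-2q}\vartheta\}$. For $\vartheta\ge\varepsilon^{-(q-2)/2}$, this is at least $2\varepsilon^{-(q-2)/4}$.

Since $\ell(z)\le e^{-z}$ and $\ell$ is 1-Lipschitz, both losses are at most $\frac12\varepsilon^{(q-2)/4}+\tilde O(\varepsilon^q)\le\varepsilon^{(q-2)/4}$. ∎

*Proof of Theorem 4.3, part 4.* We argue for as long as all $|Y_{jr}|\le5\varepsilon s\sqrt K$ and all $X_{jri}\le2\Lambda$.

Filters in head $-y_i$ keep $X_{-y_i,r,i}\le2\varepsilon\log d$. So whenever $X_{y_i,r,i}\ge\Lambda$, example $i$ has margin at least $\log d$, and $\dot X_{y_i,r,i}=\omega$. Thus all $X_{jri}\le\Lambda+1$.

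For each $i$, apply (19) to a filter with $X_{y_i,r,i}(0)\ge\varepsilon$. The positive quantity $p(X_{y_i,r,i})$ decreases at rate $\pi_i+\omega$. Therefore $\int\pi_i\le p(\varepsilon)+1$.

It follows that $p\big(|Y_{jr}|\vee4\varepsilon s\sqrt K\big)$ decreases by at most $O(s^2n\,\varepsilon^{2-q})$. Since $ns^q\le\Lambda^{-C}$, this is an $o(1)$ fraction of its initial value $p(4\varepsilon s\sqrt K)$. So the bound on $Y_{jr}$ also persists.

Consequently $\mathbb E|f(W,x)|=O(\varepsilon^q)$ throughout, and $L_{\mathcal D}\ge\log2-O(\varepsilon^q)\ge0.69$. ∎
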